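# Deep Network Initialization and the Usable Width of Sparsely Activated Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse activations are meant to give a network the capacity of its $N$ neurons per layer while it pays only for the $k$ that fire. We prove that the stable initializations proposed for such networks cannot achieve this, and that a different choice of biases can.

Consider any thresholding activation, with Gaussian weights and log-concave biases, initialized on the Edge of Chaos or at a stable fixed point of the variance map. While hidden layer norms stay bounded, no gradient-driven method making $Q$ passes uses more than $k\exp(O(\sqrt{\log(QLk)}))$ neurons per layer at depth $L$, however large $N$ is. This holds for all losses and step sizes, and the usable neurons can be read off from the initial biases.

We then keep the Gaussian weights and change the biases. With $L\,\mathrm{polylog}\,N$ active neurons per layer, gradients keep their norm through all layers. Stochastic gradient descent on the centred output then fits $LN^2/\mathrm{polylog}\,N$ arbitrary labels on separated inputs. Up to logarithms, the number of labels matches the number of hidden weights, and the number of active neurons is the least that stable backpropagation through Gaussian weights allows.

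## 1 Introduction

If a hidden layer of width $N$ has $k$ nonzero outputs, the next layer costs $Nk$ multiplications instead of $N^2$. This is a real gain only if different inputs use different neurons. Otherwise a narrow dense network computes the same function at lower cost. We study this distinction for feedforward networks

$$h^l=W^lx^{l-1}+b^l,\qquad x^l=\phi(h^l)\quad(l=1,\dots,L),\qquad f_\theta(x^0)=W^{L+1}x^L, \tag{1}$$

with parameters $\theta$, input dimension $N_0=d$, hidden widths $N_l=N$ and a scalar output.

Price et al. (2024) asked how to initialize (1) when $\phi$ induces high sparsity. They showed that for the shifted ReLU and soft thresholding, the Edge of Chaos (EoC) condition conflicts with stability of the variance map. Clipping resolves the conflict. With $\mathsf{CReLU}_{\tau,m}(z)=\min\{(z-\tau)_+,m\}$ and its odd version $\mathsf{CST}_{\tau,m}$, they trained networks of depth 100 at 85% sparsity.

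This leaves open whether a deep network can be sparse, stable and wide at once. We show that stability under the usual initializations makes almost all of the width permanently unusable at high sparsity. We then construct an initialization that has all three properties.

### 1.1 Main Results

Let the weights be i.i.d. $\mathcal N(0,\sigma_w^2/N_{l-1})$. Let the biases be i.i.d. from a log-concave law, for example Gaussian, uniform or constant. Let $\phi$ be measurable, of polynomial growth, and zero on a *dead zone* $\mathcal D$ equal to $(-\infty,\tau)$ or $(-\tau,\tau)$. In the second case we take the bias law to be symmetric.

In the large width model a pre-activation is $h=b+\sqrt v Z$ with $Z\sim\mathcal N(0,1)$, and $v$ evolves by the variance map $V$. Fix a fixed point $v=V(v)>0$ and write

$$V(v)=\sigma_w^2\,\mathbb E\phi(h)^2,\qquad \chi=\sigma_w^2\,\mathbb E\phi'(h)^2,\qquad k=N\,\mathbb P(h\notin\mathcal D).$$

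We assume $k\ge1$, and set $\chi=\infty$ if $\phi$ is not locally absolutely continuous. For centred Gaussian biases, $v+\sigma_b^2$ is the usual $q^*$. Price et al. require both $\chi=1$ and $V'(v)<1$. Either condition alone is enough for our first theorem.

A *pass* evaluates the current network on one input. It is *$\kappa$-bounded* if $\sigma_w^2|x^{l-1}|^2/N_{l-1}\le\kappa v$ for $l=1,\dots,L$. A hidden neuron is *dormant* until its pre-activation leaves $\mathcal D$ in some pass.

A training method is *gradient-driven* if it obeys two rules:

- It does not read the incoming weights or pre-activations of dormant neurons.
- It does not change their incoming weights or biases, except that it may multiply a weight vector by a factor in $[0,1]$.

It may otherwise choose inputs and updates arbitrarily. Dormant neurons have zero gradient, so this class contains SGD, momentum and Adam, with any data loss, step sizes and decoupled weight decay.

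**Theorem 1 (stable sparse networks stay narrow).** *Let $\Lambda,\kappa,Q\ge1$ and $0<\delta<1$, and suppose that $\min\{\chi,V'(v)\}\le\Lambda$. There are sets $\mathcal K_l$ of neurons in layer $l$, determined by the initial biases alone, with the following property. For every gradient-driven method making at most $Q$ passes, with probability at least $1-\delta$,*

$$\max_l|\mathcal K_l|\le M:=4k\exp\Big(36\kappa\Lambda+6\sqrt{\kappa\Lambda\log(8QLk/\delta)}\Big),$$

*and every neuron outside these sets stays dormant for as long as the passes are $\kappa$-bounded.*

The bound does not involve $N$. One can delete all other neurons before seeing any data, and the training run is exactly the same. No kernel approximation is made, and features may move far from their initial values. For the clipped activations tuned as in Price et al., staying sparse already implies boundedness of the hidden layers (Lemma 6).

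**Corollary 2 (no gain in capacity).** *Suppose also that $\phi$ is piecewise linear with at most five pieces. Give $n$ fixed inputs independent uniform labels in $\{\pm1\}$. Suppose that, with probability at least $1/2$, all passes are $\kappa$-bounded and the sign of $f_\theta$, or of $f_\theta-f_{\theta_0}$, fits every label. Here $Q$ includes the passes that evaluate this predictor on the inputs. Then, taking $\delta=1/4$ in $M$,*

$$n\le CLw\log w,\qquad w=M(d+LM),$$

*for an absolute constant $C$. In particular, if $L,d=n^{o(1)}$, $Q=n^{O(1)}$ and $\kappa\Lambda=o(\log n)$, then $k\ge n^{1/2-o(1)}$.*

The sparse network thus needs about as many *active* neurons as a dense network needs neurons.

Section 3 defines another initialization. Beyond the first layer its weights are i.i.d. $\mathcal N(0,1/k)$, which is the EoC variance of the shifted ReLU. Its biases make $k$ neurons in each of these layers *shared*, meaning always active. The rest are *routed*, meaning rarely active. We train the weights between routed neurons, in all layers, by SGD on the losses $\frac12(F(x_a)-y_a)^2$, where

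$$F=\frac{\sqrt k\,\log^2N}{m}\,(f_\theta-f_{\theta_0}). \tag{2}$$

The trained weights are all but an $O(k/N)$ fraction of $W^3,\dots,W^L$. We use step size $(\log N)^{-35}$ and the convention $\phi'(\tau)=0$.

**Theorem 3 (sparse, stable and wide).** *Let $\phi(z)=(z-\tau)_+$ for $|z-\tau|\le m$, and fix $\gamma\in(0,1)$. Let $N\to\infty$ with*

$$L\ge3,\qquad L\log^{44}N\le k\le\frac N{\log^{24/\gamma}N},\qquad n\le\frac{LN^2}{\log^{46}N}.$$

*Let $x_1,\dots,x_n$ be unit vectors with $\langle x_a,x_b\rangle\le1-\gamma$ for $a\ne b$. With probability $1-N^{-\omega(1)}$, the following hold for all labels in $[-1,1]$ and every ordering of the data within each epoch.*

1. *After $T$ epochs, $\max_a|F(x_a)-y_a|\le(1-\log^{-8}N)^T$.*
2. *Throughout training, on every training input, each layer has $(1+o(1))k$ nonzero outputs and $|\partial f/\partial h^l|=1+o(1)$.*

*Statement 2 also holds, with the same probability, for any fixed unit test input.*

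The hypothesis on $\phi$ covers ReLU and, for $\tau>0$, all four activations of Price et al., after decreasing $m$ if necessary. This includes the two that they found untrainable at high sparsity.

Fitting arbitrary real labels takes at least $n$ trained parameters, so the range of $n$ is optimal up to logarithms. For the same reason a pass through a dense network costs $\Omega(n)$ operations. A pass through the network of Theorem 3 costs $O(Nd+LNk)$, which can be $n^{1/2+o(1)}$ when $L,d=n^{o(1)}$. Under Corollary 2, the $k^2$ products between active neurons already number $n^{1-o(1)}$.

The lower bound on $k$ is also necessary up to logarithms, for every activation.

**Theorem 4 (depth is limited by the active neurons).** *In (1), replace $\phi$ by arbitrary measurable vector-valued maps, and let $D_l=D_l(h^l)$ be the Jacobians used in backpropagation. Allow i.i.d. centred Gaussian weights of any variance in each layer, any biases independent of them, and two outputs. Put $J=W^{L+1}D_L\cdots W^2D_1$. For $0<s_-<s_+$,*

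$$\mathbb P\Big(\frac1L\sum_l\operatorname{rank}D_l\le k\ \text{ and both singular values of }J\text{ lie in }[s_-,s_+]\Big)\le\sqrt{\frac{8k}L}\,\log\frac{s_+}{s_-}.$$

### 1.2 Related work

EoC theory originates with Poole et al. (2016) and Schoenholz et al. (2017). Price et al. (2024) and Dent & Tanner (2026) develop it for sparse activations and test trainability experimentally. It is known that inputs become correlated at the EoC (Hayou et al., 2019), and that batch normalization prevents this at the price of exploding gradients (Yang et al., 2019). These results concern initialization, whereas Theorem 1 constrains the whole training run. Our class of methods is modelled on the zero-respecting algorithms of Carmon et al. (2020).

The closest training theorem for deep sparse networks is in the revised version of Song et al. (2024). It trains the last hidden layer, uses norm-dependent thresholds, and requires at least about $n^4L^4$ active neurons. In Theorem 3 that number depends on $n$ only through $\log N$. For dense networks, Bombari et al. (2022) reach a nearly minimal parameter count at fixed depth, with smooth activations and random data.

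Our construction borrows several ideas:

- storage in the synapses between rarely active neurons (Willshaw et al., 1969);
- sparse layers as hash functions (Baykal et al., 2022);
- initially linear networks (Balduzzi et al., 2017) and shared experts (Dai et al., 2024);
- centring and rescaling the output (Chizat et al., 2019).

The role of depth divided by width in gradient fluctuations is known for ReLU and for randomly masked matrix products (Hanin, 2018; Hanin & Nica, 2020). Caesar (2026) studies it at the EoC. Theorem 4 needs no assumption on the form of the activation.

### 1.3 Organisation of the paper

Section 2 explains why stability makes neurons dormant. Section 3 gives the new initialization and shows that shared neurons are needed. Section 4 discusses limitations. The proofs are in Appendices A to C. We write $\varphi$ and $\bar\Phi$ for the standard Gaussian density and tail, and use the standard bound $\varphi(t)/\bar\Phi(t)\le1+t$ for $t\ge0$.

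## 2 The dormancy of stably initialized sparse layers

The weights move a pre-activation by about $\sqrt v$. A neuron can therefore be woken only if its bias lies within a moderate multiple of $\sqrt v$ of the threshold. Define its *gap* to be $\tau-b$ for a one-sided dead zone and $\tau-|b|$ for a two-sided one. Stability limits how many neurons have a small gap.

**Lemma 5.** *If $\min\{\chi,V'(v)\}\le\Lambda$ with $\Lambda\ge1$, then for all $g\ge0$,*

$$N\,\mathbb P(\mathrm{gap}\le g\sqrt v)\le2k\,e^{3\sqrt\Lambda\,g}.$$

The bound on the number of neurons within reach grows exponentially in $g$. The chance of waking one decays like $e^{-g^2/2\kappa}$, and training cannot improve it, because a dormant neuron has had no influence on the run. Balancing these two rates gives Theorem 1.

Training could try to escape by enlarging the hidden layers. Clipping rules this out unless sparsity is lost.

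**Lemma 6.** *Let $\phi$ be $\mathsf{CReLU}_{\tau,m}$ or $\mathsf{CST}_{\tau,m}$ with $\tau\ge0$, centred Gaussian biases, $\chi=1$ and $V'(v)\le0.9$. If $x^l$ has at most $Bk$ nonzero entries, then $\sigma_w^2|x^l|^2/N\le CBv$ for an absolute constant $C$.*

The growth of $M$ with $Q$ has the right form. Take $\mathsf{CReLU}$ on the EoC with $q^*=1$ and $m=1/\tau$, and let $\tau\to\infty$. Then $\tau\sqrt v$ tends to some $a>0$. Fix a large $Q$ and present $Q$ orthogonal inputs scaled to give variance $v$. A first-layer neuron with gap at most $\sqrt{v\log Q}$ fires on one of them with probability at least $1/2$. The expected number of such neurons is $(1+o(1))k\exp(a\sqrt{\log Q}-a^2/2)$.

The first layer is sometimes initialized separately, as it is by Price et al. and in Section 3. The proof then applies with that whole layer retained, and Corollary 2 holds with $w=N(d+M)+LM^2$. For $k,L,d=N^{o(1)}$, bounded $\kappa\Lambda$ and polynomial $Q$, this allows $N^{1+o(1)}$ labels, against $N^{2-o(1)}$ in Theorem 3.

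## 3 Regaining the width via shared neurons

Lemma 5 uses log-concavity, so we use biases with two levels. Put

$$\ell=\log N,\qquad \alpha=m/\ell^2,\qquad \nu=\ell^{15}/\sqrt L,$$

and define $t_1$, $\mu$ and $t$ by

$$N\bar\Phi(t_1)=k,\qquad \mu=\mathbb E[(Z-t_1)^2\mid Z>t_1],\qquad (N-k)\bar\Phi(t)=\nu.$$

The first layer is an ordinary sparse layer. Its weights are $\mathcal N(0,\alpha^2/\mu)$ and its biases equal $\tau-\alpha t_1/\sqrt\mu$.

All later weights, including the readout, are $\mathcal N(0,1/k)$. In layers $2,\dots,L$ the first $k$ neurons are shared and the others are routed. Set

$$b^l=\beta-W^l\bar x^{l-1},\qquad \beta_i=\begin{cases}\tau+m/2,&i\text{ shared},\\ \tau-\alpha t,&i\text{ routed}.\end{cases} \tag{3}$$

Here $\bar x^1=0$, and for $l\ge2$ the vector $\bar x^l$ equals $m/2$ on shared neurons and $0$ on routed ones. No data are used.

Shared neurons sit in the linear part of $\phi$. They carry signals forward and gradients backward. Routed neurons respond to rare directions of the shared signal.

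The rate $\nu$ serves two purposes. An input fires about $L\nu\ll\sqrt k$ routed neurons in total, which is too few to disturb the shared path. It also fires about $L\nu^2=\ell^{30}$ pairs of routed neurons in consecutive layers. There are about $LN^2$ possible pairs, so almost all of the corresponding weights serve that input alone.

### 3.1 Choosing the number of shared neurons

Theorem 4 applies to (3), since the centring can be absorbed into the activation. With two readouts, Theorem 3 and polarization give two singular values $1+o(1)$ at initialization. Theorem 4 shows that this is impossible when $k=o(L)$.

One could still hope to make most active neurons routed. The next result excludes this for normalized layers, at every finite width. It is a form of the principle that stable deep networks can afford only a bounded total amount of nonlinearity (Martens et al., 2021).

Let $z^l=\Psi_l(G^lz^{l-1})$, where the $G^l$ are independent standard Gaussian matrices and each $\Psi_l$ is a locally Lipschitz map into a unit sphere. Biases and routing rules can be absorbed into $\Psi_l$. For a standard Gaussian vector $\xi$, define

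$$\chi_l=\mathbb E\|\nabla\Psi_l(\xi)\|_F^2,\qquad e_l=\sum_{i:\ \mathbb P(\Psi_{l,i}(\xi)\ne0)\le1/12}\mathbb E\Psi_{l,i}(\xi)^2.$$

Then $\chi_l$ is the exact mean-square growth of a tangent vector, and $e_l$ is the share of the signal carried by rarely active neurons.

**Proposition 7.** *If every product of consecutive $\chi_l$ is at most $\Lambda$, then the images of any two unit inputs satisfy $\mathbb E|z^L-z'^L|^2\le4\Lambda^2/\sum_le_l$.*

So if gradients stay bounded and inputs stay apart, rarely active neurons carry on average only $O(1/L)$ of the signal.

## 4 Conclusions and avenues for future work

With log-concave biases, a stably initialized sparse network trains exactly as a network pruned at initialization does. With centred two-level biases, the same architecture can use nearly all of its parameters while about $L$ neurons per layer fire.

These are statements about scaling. Theorem 1 is not informative at width 300 and 85% sparsity, and the logarithmic exponents in Theorem 3 have not been optimized. Theorem 3 concerns fitting, not test accuracy. It also freezes all parameters other than the weights between routed neurons, and uses the centred output (2). Removing these restrictions and testing (3) experimentally are natural next steps. Theorem 1 does not cover methods that resample dormant neurons or adjust their biases directly, and it gives a reason to study them.

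## A Dormancy under log-concave biases

### A.1 Proof of Lemma 5

Let $p$ be the density of $h=b+\sqrt vZ$, and let $S(x)=\mathbb P(h>x)$. Both are smooth, positive and log-concave, so $p/S$ is nondecreasing. Put $\lambda=p(\tau)/S(\tau)$. We bound $\lambda\sqrt v$ in two ways. For a two-sided dead zone, each estimate holds on the left tail by symmetry.

*Using $\chi$.* Suppose $\chi<\infty$, so that $\phi(\tau)=0$. For $R>\tau$, integration by parts gives

$$\int_\tau^R\phi^2p\le2\int_\tau^R|\phi\phi'|S\le\frac2\lambda\int_\tau^R|\phi\phi'|p.$$

Apply Cauchy–Schwarz and let $R\to\infty$. This gives the Hardy inequality $\mathbb E\phi(h)^2\le4\lambda^{-2}\mathbb E\phi'(h)^2$. Since $v=V(v)$, we obtain $\lambda\sqrt v\le2\sqrt\chi$.

*Using $V'$.* The function $p(x)e^{x^2/2v}$ is a Laplace transform of a positive measure and hence log-convex. Thus $(\log p)''\ge-1/v$. Let $s=\max\{0,-(\log p)'(\tau)\}$. For $x\ge\tau$, log-concavity gives

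$$p''/p=((\log p)')^2+(\log p)''\ge s^2-1/v.$$

By the heat equation, $V'(v)=\frac{\sigma_w^2}2\int\phi^2p''\ge\frac12(s^2v-1)$. Also

$$\frac1\lambda=\int_0^\infty\frac{p(\tau+u)}{p(\tau)}\,du\ge\int_0^\infty e^{-su-u^2/2v}\,du=\sqrt v\,\frac{\bar\Phi(s\sqrt v)}{\varphi(s\sqrt v)}\ge\frac{\sqrt v}{1+s\sqrt v}.$$

Hence $\lambda\sqrt v\le1+\sqrt{1+2V'(v)}$.

Under the hypothesis, one of these bounds gives $\lambda\sqrt v\le3\sqrt\Lambda$. Finally, concavity of $\log S$ yields

$$\tfrac12\,\mathbb P(b\ge\tau-u)\le S(\tau-u)\le S(\tau)e^{\lambda u}.$$

Take $u=g\sqrt v$, and use $k=NS(\tau)$ or $k=2NS(\tau)$ according to the dead zone. ∎

### A.2 Proof of Theorem 1

Put $a=3\sqrt{\kappa\Lambda}$, $H=\log(8QLk/\delta)$ and $g_0=4a+2\sqrt H$. For each neuron let $G=\mathrm{gap}/\sqrt{\kappa v}$. Lemma 5 says that $N\,\mathbb P(G\le g)\le2ke^{ag}$ for $g\ge0$.

Let $\mathcal K_l$ consist of the neurons with $G\le g_0$, and call the others *dropped*. The size of $\mathcal K_l$ is binomial with mean at most $2ke^{ag_0}=M/2$. By Chernoff's bound, some layer has $|\mathcal K_l|>M$ with probability at most $Le^{-M/6}\le Le^{-H}\le\delta/2$.

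Define a *shadow run* by running the same method, with the same randomness, while forcing every dropped neuron to output zero and remain dormant. Given the biases, the shadow run is independent of the incoming weights of the dropped neurons.

Fix a dropped neuron with initial weight vector $w$, and fix a pass of the shadow run. Let $x$ be the input to that neuron's layer. Say that the neuron *triggers* if $x$ satisfies its $\kappa$-bound and $|\langle w,x\rangle|\ge G\sqrt{\kappa v}$. Given the biases and the shadow run, this has probability at most $2\bar\Phi(G)\le e^{-G^2/2}$. Since $g_0\ge4a$,

$$N\,\mathbb E\big[e^{-G^2/2};G>g_0\big]\le2k\int_{g_0}^\infty ge^{ag-g^2/2}dg\le2k\int_{g_0}^\infty ge^{-g^2/4}dg\le4ke^{-H}.$$

Summing over passes and layers, a trigger occurs with probability at most $4QLke^{-H}=\delta/2$.

Suppose that none occurs. Induct over passes, and over layers within a pass. If the two runs agree so far and the current layer input satisfies its $\kappa$-bound, then every dropped neuron in that layer has its pre-activation in $\mathcal D$. Shrinking $w$ preserves this. So the runs agree for as long as the passes are $\kappa$-bounded. ∎

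### A.3 Proof of Corollary 2

Bartlett et al. (2019) prove that a network with $w$ parameters, $L$ layers and a piecewise linear activation with boundedly many pieces has VC dimension $O(Lw\log w)$. Let $D=O(Lw\log w)$, with $D\ge1$, be this bound for (1) at width $2M$.

By Theorem 1, with probability at least $1/4$ the labels are realized by such a network. If $n\ge10D$, Sauer's lemma bounds the fraction of realizable labelings by $2^{-n}(en/D)^D\le e^{-n/3}<1/4$. Hence $n<10D$.

For the last assertion we may assume $k\le n$, and then $M=kn^{o(1)}$. ∎

### A.4 Proof of Lemma 6

Rescale so that $q^*=1$. At $\chi=1$, the formulas of Price et al. (2024, Section 3) give, for both activations,

$$1-V'(v)=\frac{m\varphi(\tau+m)}{\int_\tau^{\tau+m}\varphi}.$$

Therefore

$$10\ge\frac1m\int_0^me^{u(\tau+m)-u^2/2}\,du\ge1+\frac m2\Big(\tau+\frac m2\Big).$$

So $m(\tau+m/2)\le18$ and $m\le6$. The bound on $\varphi/\bar\Phi$ now gives $\bar\Phi(\tau+m)\ge e^{-24}\bar\Phi(\tau)$. It follows that $v\ge e^{-24}\sigma_w^2m^2k/N$, while $|x^l|^2\le m^2Bk$. ∎

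## B Training with shared neurons: proof of Theorem 3

Here $c,C$ are positive absolute constants and $N$ is large. We write *w.o.p.* for probability $1-N^{-\omega(1)}$. Since $L\le N$ and $n\le N^3$, every union bound below has $N^{O(1)}$ terms.

Besides the usual multiplicative Chernoff bounds, we use the following form. A sum of independent variables in $[0,B]$ with mean at most $A$ exceeds $s\ge A$ with probability at most $(eA/s)^{s/B}$.

### B.1 The first layer

For a unit input, $h_i^1=\tau+\alpha(Z_i-t_1)/\sqrt\mu$ with independent standard Gaussians $Z_i$. We have $t_1\le\sqrt{2\ell}$ and $\mu\ge c/\ell$. W.o.p. all $|Z_i|\le\ell$, and so $|h_i^1-\tau|\le m$. Then

$$z^1:=\frac{x^1}{\alpha\sqrt k}=\frac{((Z_i-t_1)_+)_i}{\sqrt{k\mu}}$$

has squared entries at most $C\ell^3/k$. Truncating at $\ell$ changes the mean of $|z^1|^2$ by $N^{-\omega(1)}$. Chernoff's bound therefore gives $|z^1|^2=1+O(\ell^{-3})$ and $(1+o(1))k$ nonzero entries, w.o.p.

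A neuron fires on two given training inputs with probability at most

$$\bar\Phi\Big(t_1\sqrt{2/(2-\gamma)}\Big)\le\frac kNe^{-\gamma t_1^2/4}\le\frac kN\ell^{-6},$$

because $t_1^2\ge\log(N/k)\ge(24/\gamma)\log\ell$. W.o.p. at most $2k\ell^{-6}$ neurons do so. Hence

$$\langle z_a^1,z_b^1\rangle=\mathbf 1_{a=b}+O(\ell^{-3}). \tag{4}$$

### B.2 The shared path

A *node* is a neuron in layers $2,\dots,L$, or the output $o$. Put $u_i=(h_i-\beta_i)/\alpha$ for neurons, and $u_o=W^{L+1}(x^L-\bar x^L)/\alpha$. Then $F$ is $\sqrt k$ times the change in $u_o$.

We have $0<t\le2\sqrt\ell$. So while $|u_i|\le2\ell$, the centred output $(x_i-\bar x_i)/\alpha$ equals $u_i$ for a shared neuron and $r_i:=(u_i-t)_+$ for a routed one. We analyse the network defined by these formulas. Section B.4 verifies that $|u_i|\le2\ell$, so it coincides with (1).

Let $\Delta$ be the change in the trained weights. Eliminating the linear shared neurons gives the exact identity

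$$u_i=\bar u_i+\sum_{j\text{ routed}}(T_{ij}+\Delta_{ij})\,r_j. \tag{5}$$

Here $\bar u_i$ is the value in the *silenced* network, in which all routed outputs are zero. The coefficient $T_{ij}$ sums the products of initial weights over paths from $j$ to $i$ whose interior vertices are all shared.

In the silenced network, let $z^l=k^{-1/2}(\bar u_i)_{i\text{ shared in layer }l}$ for $l\ge2$. Let $v_i^l$ be the gradient of the pre-activation of node $i$ with respect to an earlier layer $h^l$.

**Lemma 8.** *W.o.p., for all inputs, nodes and layers,*

$$\langle z_a^l,z_b^l\rangle=\mathbf 1_{a=b}+O(\ell^{-3}),\qquad|v_i^l|=1+o(1),\qquad|\bar u_i|\le\ell,\qquad|T_{ij}|\le\ell/\sqrt k.$$

*Proof.* Each shared block multiplies the squared norm of an independent vector by an independent copy of $X$, where $kX$ is chi-squared with $k$ degrees of freedom. We have $\mathbb EX^s\le e^{Cs^2/k}$ for $1\le|s|\le k/4$. Markov's inequality with $s=\pm\ell^5$ shows that a product of at most $L$ such factors is $1+O(\ell^{-3})$ w.o.p.

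Applied to $z_a^1\pm z_b^1$, with (4), this proves the first claim. Applied backwards from node $i$, it proves the second. For $l=1$ the final factor has $(1+o(1))k$ degrees of freedom, by B.1.

Finally, $\bar u_i$ is conditionally a centred Gaussian of variance $1+o(1)$. For $j$ in layer $l$, a nonzero $T_{ij}$ is either a single weight or the inner product of $v_i^{l+1}$ with the independent outgoing weights of $j$. So it is conditionally Gaussian with variance $(1+o(1))/k$. Gaussian tail bounds finish the proof. ∎

### B.3 Counting the weights used by each input

Condition on the first layer and on all weights not incident to a routed neuron. Assume that the bounds on $z^l$ and $v_o^l$ hold. Put $g_j=\sqrt k\,T_{oj}$.

Distinct routed neurons $j$ now have independent data $\big((\bar u_j(x_a))_a,\ g_j\big)$. The first component is Gaussian, with covariance the Gram matrix of the preceding $z_a^l$. The second is an independent Gaussian of variance $1+o(1)$.

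Call $j$ a *candidate* for input $a$ if $\bar u_j(x_a)>t-1/\ell$. Call it *firm* for $a$ if $\bar u_j(x_a)>t+2/\ell$ and $|g_j|\ge1$. With $\epsilon=\bar\Phi(t)$,

$$\mathbb P(j\text{ is firm for }a)\ge c\epsilon,\qquad\mathbb P(j\text{ is a candidate for }p\text{ given inputs})\le(C\epsilon)^p\quad(p\le\ell). \tag{6}$$

To see the second bound, note that the covariance of $p$ distinct inputs is within $\zeta=O(\ell^{-2})$ of the identity in operator norm. Their joint density is thus at most $C^p$ times that of $\mathcal N(0,(1+\zeta)I)$. Both bounds then follow because moving $t$ by $O(1/\ell)$ changes $\bar\Phi(t)$ by a bounded factor.

Our hypotheses also give

$$N\epsilon\le2\nu,\qquad\epsilon+n\epsilon^2\le\ell^{-15}. \tag{7}$$

An *edge* is a pair of routed neurons in consecutive layers. Let $E_a$ be the set of edges whose ends are both candidates for $a$.

**Lemma 9.** *W.o.p., for every input $a$:*

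1. *There are at most $CL\nu$ candidates for $a$, and at most $\ell^{16}$ in any layer.*
2. *$|E_a|\le C\ell^{30}$, and at least $c\ell^{30}$ edges have both ends firm for $a$.*
3. *Every edge belongs to at most $3\ell$ of the sets $E_b$.*
4. *$\sum_{b\ne a}|E_a\cap E_b|\le6\ell^{18}$.*

*Proof.* Part 1 follows from (6) and Chernoff's bound, since $\nu\le\ell^{15}\le L\nu$. In the same way, the even layers among $2,\dots,L-1$ contain at least $cL\nu$ firm neurons.

For part 2, split the edges by the parity of their lower layer, and condition on the layers of that parity. Group the edges by their upper end. The number of candidate edges is then a sum of independent variables in $[0,\ell^{16}]$, with mean at most $CL\nu^2=C\ell^{30}$. For even lower layers, the number of firm edges is such a sum with mean at least $c\ell^{30}$. Chernoff's bound gives both claims.

For part 3, let $X$ count the inputs in a fixed nonempty set $B$ for which a given neuron is a candidate. By (6), its factorial moment of order $p=\lfloor\ell\rfloor$ is at most $(C|B|\epsilon)^p$. Therefore

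$$\mathbb P\big(X\ge2\ell(1+|B|\epsilon)\big)\le(C/\ell)^p.$$

So w.o.p. each neuron is a candidate for at most $2\ell(1+n\epsilon)$ inputs. Apply the same bound to the upper end of an edge, with $B$ the set of inputs for which the lower end is a candidate. By (7) the result is at most $3\ell$.

For part 4, condition again on the layers of one parity. For each upper neuron $i$, let $Y_i$ count the edges of $E_a$ that end at $i$ and lie in another $E_b$. The $Y_i$ are independent and at most $\ell^{16}$.

There are at most $CL\nu$ lower candidates, and each is a candidate for at most $2\ell(1+n\epsilon)$ other inputs. By (6) with $p=2$ and by (7),

$$\sum_i\mathbb EY_i\le CL\nu\cdot\ell(1+n\epsilon)\cdot N\epsilon^2\le C\ell^{31}(\epsilon+n\epsilon^2)\le C\ell^{16}.$$

Thus $\sum_iY_i\le\ell^{17}$ w.o.p. Add the two parities and use part 3. ∎

### B.4 Uniform bounds on a box of weights

The rest of the proof is deterministic. Let $\mathcal B=\{\Delta:\max_{ij}|\Delta_{ij}|\le\ell^{-22}\}$.

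Fix an input and $\Delta\in\mathcal B$. Sum $|T_{ij}|+|\Delta_{ij}|$ over the candidates in either index, with the other index fixed. Since $\Delta$ joins only consecutive layers, the sum is at most

$$CL\nu\,\frac\ell{\sqrt k}+\ell^{16}\ell^{-22}\le C\ell^{-6}. \tag{8}$$

Forward induction in (5), using (8), gives $|u_i-\bar u_i|\le C\ell^{-5}<1/\ell$. At each stage this implies that $|u_i|\le2\ell$, that only candidates can fire, and that firm neurons have $r_j\ge1/\ell$. Each layer $l\ge2$ therefore has between $k$ and $k+\ell^{16}$ nonzero outputs.

Backpropagation computes $\tilde g_j=\partial F/\partial r_j$ from

$$\tilde g_j=g_j+\sum_{i\text{ routed},\ u_i>t}\tilde g_i(T_{ij}+\Delta_{ij}).$$

Backward induction and (8) give $|\tilde g_j|\le2\ell$ and $|\tilde g_j-g_j|\le C\ell^{-5}$.

For $j$ in layer $l$, let $v_j^l$ be its coordinate vector. Splitting each path at its first routed neuron gives

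$$\frac{\partial f}{\partial h^l}=v_o^l+\frac1{\sqrt k}\sum_j\tilde g_jv_j^l,$$

where the sum is over firing routed neurons in layers $l,\dots,L$. The second term has norm $O(\ell^{-6})$. This proves statement 2 everywhere on $\mathcal B$. The argument used only estimates for a single input, so it also applies to any fixed test input.

Write $F_a=F(x_a)$. Its gradient has entries

$$\partial F_a/\partial\Delta_{ij}=\mathbf 1_{u_i>t}\,\tilde g_i\,r_j.$$

They are supported on $E_a$ and bounded by $4\ell^2$.

Consider the inner product of these gradients at two points $\Delta,\Delta'\in\mathcal B$. A firm edge contributes at least $\ell^{-2}/4$. Every other edge contributes at least $-C\ell^{-8}$, because the two values of $\tilde g_i$ can have opposite signs only if both are $O(\ell^{-5})$. Lemma 9 then gives

$$c\ell^{28}\le\langle\nabla F_a(\Delta),\nabla F_a(\Delta')\rangle\le C\ell^{34},\qquad|\langle\nabla F_a(\Delta),\nabla F_b(\Delta')\rangle|\le16\ell^4|E_a\cap E_b|. \tag{9}$$

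### B.5 Convergence

Let $\rho_a=F_a-y_a$, so that $\|\rho\|_\infty\le1$ initially. A step on example $a$ adds $-\ell^{-35}\rho_a\nabla F_a$ to $\Delta$.

Along a segment, every $F_b$ is absolutely continuous and backpropagation gives its derivative almost everywhere. We may therefore integrate (9) along any step that stays in $\mathcal B$. Such a step has two effects:

- It multiplies $\rho_a$ by a factor in $[0,1-c\ell^{-7}]$.
- It changes each other $\rho_b$ by at most $16\ell^{-31}|E_a\cap E_b|\,|\rho_a|$.

Suppose an epoch starts with $\|\rho\|_\infty\le R$. While $\|\rho\|_\infty\le2R$, part 4 of Lemma 9 bounds the total effect of the other examples on any residual by $C\ell^{-13}R$. Hence $\|\rho\|_\infty\le2R$ throughout the epoch, and at its end

$$\|\rho\|_\infty\le(1-c\ell^{-7}+C\ell^{-13})R\le(1-\ell^{-8})R.$$

By part 3 of Lemma 9, each weight moves during the epoch by at most

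$$3\ell\cdot\ell^{-35}\cdot2R\cdot4\ell^2=24\ell^{-32}R.$$

The total over all epochs is at most $24\ell^{-24}<\ell^{-22}$. This bound also counts a first step that would leave $\mathcal B$, since the size of a step depends only on its starting point. So no step leaves $\mathcal B$, and both statements follow. ∎

## C Limits for arbitrary activations

### C.1 Proof of Theorem 4

Write $h^{L+1}$ for the output and set $b^{L+1}=0$. Condition on all biases and pre-activations, and assume the rank condition. Gaussian conditioning gives

$$W^{l+1}=\frac{(h^{l+1}-b^{l+1})(x^l)^\top}{|x^l|^2}+\sigma_{l+1}G^{l+1}P_l.$$

Here $\sigma_{l+1}^2$ is the variance of an entry, $P_l$ projects onto $(x^l)^\perp$, and the $G^{l+1}$ are independent standard Gaussian matrices. If $x^l=0$, omit the first term.

Backpropagate the plane $\mathbb R^2$ from the output. The product of the singular values of $J$ is the total factor by which area changes.

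Given the plane at layer $l+1$, choose an orthonormal basis $e_1,e_2$ of it with $e_2\perp h^{l+1}-b^{l+1}$. Make this choice depend only on the plane. The image of $e_2$ is $\sigma_{l+1}D_l^\top P_l\xi$, where $\xi=(G^{l+1})^\top e_2$ is standard Gaussian and independent of the image of $e_1$.

Let $k_l=\operatorname{rank}(D_l^\top P_l)$. If some $k_l$ is zero, the area vanishes and there is nothing to prove. Otherwise project $\xi$ onto the row space of $D_l^\top P_l$. Its length $R_l$ has the chi distribution with $k_l$ degrees of freedom and is independent of its direction.

This length multiplies the area and does not affect the next plane. If the area vanishes at some layer, continue with an arbitrary plane. It follows that

$$\log(\text{area})=\sum_{l=1}^L\log R_l+Y,$$

where $R_1,\dots,R_L$ and $Y\in[-\infty,\infty)$ are independent.

The density of $\log R_l$ is proportional to $\exp(k_ly-e^{2y}/2)$ and is log-concave. Its variance is $\frac14\sum_{j\ge0}(j+k_l/2)^{-2}\ge1/(2k_l)$. The sum is therefore log-concave, with variance at least $L/(2k)$.

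A log-concave density on $\mathbb R$ with variance one is bounded by one (Lovász & Vempala, 2007, Lemma 5.5). So the sum has density at most $\sqrt{2k/L}$. Given $Y$, the event in the theorem confines it to an interval of length $2\log(s_+/s_-)$. ∎

### C.2 Proof of Proposition 7

Let $c_j$ be the squared norm of the degree-$j$ Hermite component of $\Psi_l$. Then $\sum_jc_j=1$ and $\sum_jjc_j=\chi_l$.

Every affine function $A$ with $\mathbb EA(\xi)^2=1$ has $\mathbb EA(\xi)^4\le3$. If $\psi$ is supported on a set of Gaussian measure at most $1/12$, two applications of Cauchy–Schwarz give

$$(\mathbb E\psi A)^2\le\sqrt{3/12}\;\mathbb E\psi^2=\tfrac12\,\mathbb E\psi^2.$$

Applying this to each rarely active coordinate shows that $\sum_{j\ge2}c_j\ge e_l/2$.

Inputs with inner product $\rho$ have images with expected inner product $\sum_jc_j\rho^j$. For $j\ge2$ and $\rho\in[-1,1]$,

$$j(1-\rho)-(1-\rho^j)=(1-\rho)\sum_{i<j}(1-\rho^i)\ge(1-\rho)^2.$$

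Let $d_l=\mathbb E(1-\langle z^l,z'^l\rangle)$. Jensen's inequality gives $d_l\le\chi_ld_{l-1}-\frac12e_ld_{l-1}^2$. We may assume $d_L>0$. Then

$$\frac1{d_l}\ge\frac1{\chi_ld_{l-1}}+\frac{e_l}{2\chi_l^2},\qquad\text{and so}\qquad\frac1{d_L}\ge\sum_l\frac{e_l}{2\chi_l\prod_{j\ge l}\chi_j}\ge\frac{\sum_le_l}{2\Lambda^2}.$$

Since $\mathbb E|z^L-z'^L|^2=2d_L$, the result follows. ∎
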